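# Line Shape of Weak Localization in Chaotic Microstructures with a Gated Contact

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a chaotic cavity described by the GOE → GUE crossover Hamiltonian, at the band centre and in the limit of infinite matrix dimension. It is coupled to $M\ge2$ channels with arbitrary non-zero transmission coefficients. We prove an exact formula for all moments of each $|S_{ab}|^2$. It implies that every moment of every reflection probability $|S_{aa}|^2$ exceeds its unitary value by a completely monotone function of the squared magnetic field. The weak-localization term in the mean conductance is completely monotone as well if one lead has a single channel, or if all but at most one of the transmission coefficients are equal. For ideal leads it is Lorentzian up to a relative error $O(M^{-2})$, uniformly in the field. Gating can destroy this shape. If a single-channel lead is pinched off, with transmission $T\to0$, while the other lead remains ideal, then the half-width in field is of order $T^{1/2}$ for $M=2$, is $T^{1/4+o(1)}$ for $M=3$, and has a positive limit for $M\ge4$.

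## 1 Introduction

Coherent back-scattering lowers the mean conductance of a chaotic cavity, and a weak magnetic field $B$ removes the effect. For two leads carrying $M_1$ and $M_2$ channels, with $M=M_1+M_2$, the dimensionless conductance including spin is
$$g=\sum_{a\le M_1<b}\left(|S_{ab}|^2+|S_{ba}|^2\right).$$
The weak-localization term $\delta g(t)$ is the amount by which the mean of $g$ falls short of its high-field value. Here $t\propto B^2$.

Pluhař, Weidenmüller, Zuk and Lewenkopf [1] used supersymmetry to express $\delta g$, for equal ideal leads, as a threefold integral. They found numerically that it is close to a Lorentzian in $B$, which for general $M_1,M_2$ reads
$$\delta g_{\rm Lor}(t)=\frac{2M_1M_2}{M(M+1)}\,\frac1{1+8(M-1)t/M^2}.\tag{1}$$
They also suggested that a gate on one lead might change this shape substantially.

The threefold integral has since been extended to arbitrary transmission coefficients [2, 3]. The review [4] reports that the peak then remains Lorentzian, with altered parameters. Supersymmetry has also given distributions of diagonal [5] and, recently, off-diagonal [6] elements of $S$ in the crossover. Semiclassical theory yields a series in $1/M$ [7]. Brownian-motion models for $S$ are exactly solvable [8], but they define a different ensemble. The integrands in [1–3] contain terms of both signs. We know of no proof in this literature that $\delta g$ is monotone at finite $M$, and of no bound on the error in (1) that holds at all fields.

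We prove four results.

1. For arbitrary barriers, the field-dependent part of every moment of $|S_{ab}|^2$ is an explicit Laplace transform in $t$.
2. For $a=b$ its weight is positive. Consequently $\delta g$ is completely monotone if one lead has a single channel, or if all but at most one of the transmission coefficients agree. The latter case covers a point contact whose modes are closed one at a time while the other lead stays ideal.
3. For ideal leads, (1) has relative error $O(M^{-2})$, uniformly in $t$.
4. When a single-channel lead is pinched off and the other lead is ideal, the line collapses and is far from Lorentzian for $M=2$ and $M=3$. This confirms the suggestion of [1].

Our method is to close the leads with a random unitary boundary condition and study the logarithm of the secular determinant. The link between conductance and boundary conditions goes back to Edwards and Thouless [9]. Representing the field by a closed, non-reciprocal lead is the stub construction of Brouwer and Beenakker [10]. Our integration variables $x,y$ correspond to those in the crossover two-level function [11, 12].

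Section 2 defines the model and Section 3 develops the formalism. Section 4 contains the exact results, and Section 5 examines the Lorentzian approximation. A discussion and conclusions follow. The longer calculations are placed in four appendices.

## 2 The Model

The Hamiltonian is the $N\times N$ Pandey–Mehta matrix [11]
$$H=H^{S}+i\sqrt{t/N}\,H^{A}.$$
The matrices $H^S$ and $H^A$ are independent, real, centred and Gaussian. The first is symmetric (GOE) and the second antisymmetric. Off-diagonal entries have variance $1/N$, and diagonal entries of $H^S$ have variance $2/N$.

Channel $c$ couples to the basis vector $e_c$ with strength $\gamma_c>0$. With $\Gamma={\rm diag}(\gamma_1,\dots,\gamma_M,0,\dots,0)$, the scattering matrix is the upper left $M\times M$ block of
$$1-2i\,\Gamma^{1/2}(E-H+i\Gamma)^{-1}\Gamma^{1/2}$$
at $E=0$. We put
$$\rho_c=\frac{\gamma_c-1}{\gamma_c+1},\qquad \rho={\rm diag}(\rho_c),\qquad T_c=1-\rho_c^2 .$$
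The $T_c\in(0,1]$ are the transmission coefficients. Ideal leads have $T_c=1$.

We write $\mathbb E$ for averages and a bar for complex conjugation. Our basic quantities are
$$p^{(k)}_{ab}(t)=\lim_{N\to\infty}\mathbb E|S_{ab}|^{2k},\qquad \delta p^{(k)}_{ab}(t)=p^{(k)}_{ab}(t)-p^{(k)}_{ab}(\infty).$$
The existence of these limits is part of Theorem 1. We omit the superscript when $k=1$, so that $\delta g=-\sum_{a\le M_1<b}(\delta p_{ab}+\delta p_{ba})$.

## 3 Closed-Cavity Formalism

### 3.1 Barriers

For an $M\times M$ matrix $Z$ with $\|Z\|<1$, let
$$m_Z(X)=(1-ZZ^\dagger)^{-1/2}(X+Z)(1+Z^\dagger X)^{-1}(1-Z^\dagger Z)^{1/2}.$$
We use the following classical facts [13]. The map $m_Z$ preserves the contractions and the unitary matrices, sends $0$ to $Z$, and has inverse $m_{-Z}$. Any composition of such maps that sends $0$ to $Z$ carries Haar measure to the density
$$\mathcal P_Z(V)=\frac{\det(1-ZZ^\dagger)^M}{|\det(1-Z^\dagger V)|^{2M}}.$$

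Let $K$ be the $M\times M$ corner of $-H^{-1}$. With ideal leads the scattering matrix is $S_0=(1-iK)(1+iK)^{-1}$. Barriers replace $K_{ab}$ by $\sqrt{\gamma_a\gamma_b}K_{ab}$, which gives $S=m_{-\rho}(S_0)$.

For contractions $X,Y$ put $\ell(X,Y)={\rm tr}\log(1-XY^\dagger)$. The standard factorization of $1-m_Z(X)m_Z(Y)^\dagger$ gives
$$\ell(m_ZX,m_ZY)=\ell(X,Y)-\ell(X,-Z)-\ell(-Z,Y)+\ell(Z,Z).\tag{2}$$
The series $\ell=-\sum_k{\rm tr}(XY^\dagger)^k/k$ shows that $\ell$ has mean zero and finite variance whenever one argument carries an independent uniform phase. From now on $\mathbb E_V$ denotes the average over a Haar-distributed $V\in U(M)$.

**Lemma 1.** *Let $S_0$ be a random unitary matrix whose law is invariant under $S_0\to e^{i\phi}S_0$. Then*
$$\mathbb E\,\mathbb E_V|\ell(m_ZV,S_0)|^2=\mathbb E|\ell(Z,S_0)|^2+C(Z),$$
*where $C(Z)$ does not depend on the law of $S_0$.*

*Proof.* Put $Y=m_{-Z}S_0$. Subtracting (2) at $X=0$ from (2) at $X=V$ gives
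$$\ell(m_ZV,S_0)=\ell(Z,S_0)+\ell(V,Y)-\ell(V,-Z).$$
The last two terms have zero $V$-average. Their variances do not depend on $S_0$, because $Y$ is unitary. Their covariance $\mathbb E_V[\ell(V,Y)\overline{\ell(V,-Z)}]$ extends to an antiholomorphic function of $S_0$ in the unit ball, continuous up to the boundary. By phase invariance, its mean equals its value at $S_0=0$. ∎

### 3.2 Closing the Leads

Let $U$ belong to the circular orthogonal ensemble ${\rm COE}(M+n)$. Closing its last $n$ channels by a fixed $W\in U(n)$ leaves the unitary matrix
$$S_W=U_{11}+U_{12}(W-U_{22})^{-1}U_{21}.$$
For a unitary matrix $X$ of any size, let $\Lambda(X)=\mathbb E|\ell(X,U)|^2$, with $U$ drawn from the COE of that size.

**Lemma 2.** *The law of $S_W$ is invariant under $S_W\to YS_WY^T$ for $Y\in U(M)$. The difference $\Lambda(V\oplus W)-\mathbb E|\ell(V,S_W)|^2$ does not depend on $V\in U(M)$.*

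*Proof.* The substitution $U\to(Y\oplus1)U(Y\oplus1)^T$ preserves the COE, fixes $U_{22}$, and sends $S_W$ to $YS_WY^T$. The Schur complement formula, continued analytically from $V=0$, gives
$$\ell(V\oplus W,U)=\ell(W,U_{22})+\ell(V,S_W).$$
Taking $Y=e^{i\phi}$ shows that the last term has mean zero given $U_{22}$. The cross term in the mean square therefore vanishes. ∎

### 3.3 Ensemble Average

For $X\in U(n)$, the eigenvalues of $X\bar X$ form pairs $e^{\pm i\theta_j}$, $j\le n/2$, with one extra eigenvalue $1$ if $n$ is odd. Put $\kappa_j=\sin^2(\theta_j/2)$. For $0<x<1<y$ define
$$u=y^2-x^2,\qquad z=\frac{y-1}{y+1},\qquad z'=\frac{x-1}{x+1},\qquad d\mu=\frac{4x^2}{u^2}\,dx\,dy,$$
and
$$h(X)=\prod_j\frac{1-\kappa_j(1-x^2)}{1+\kappa_j(y^2-1)}=\left(\frac{1-z}{1-z'}\right)^{n}\frac{\det(X-z'X^T)}{\det(X-zX^T)}.\tag{3}$$
Note that $-1<z'<0<z<1$. The function $h$ is positive, multiplicative under direct sums, and invariant under $X\to YXY^T$ for unitary $Y$. Moreover
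$$0\le1-h\le\min(1,nu),\qquad \int\min(1,u)\,d\mu<\infty.\tag{4}$$

**Lemma 3.** $\displaystyle \Lambda(X)-\Lambda(1)=\int\bigl(h(X)-1\bigr)\,d\mu .$

The proof is in Appendix A. The next lemma, proved in Appendix B, connects the Hamiltonian with the matrices $S_W$.

**Lemma 4.** *Let $\alpha^2=t/(2L)$. There are matrices $W_L\in U(2L)$ with $\kappa_1=\dots=\kappa_L=4\alpha^2/(1+\alpha^2)^2$ such that*
$$\lim_{L\to\infty}\limsup_{N\to\infty}\Bigl|\mathbb E|S_{ab}|^{2k}-\mathbb E|(m_{-\rho}S_{W_L})_{ab}|^{2k}\Bigr|=0 .$$

## 4 Exact Results

### 4.1 Arbitrary Barriers

Define polynomials $q_k$ by
$$\sum_{k\ge0}q_k(R)\,r^k=(1-r)^M\sum_{j\ge0}\binom{M+j-1}{j}^2(rR)^j .$$
For example, $q_1(R)=M^2R-M$.

**Theorem 1.** *For all $T_c\in(0,1]$, $t\ge0$, $k\ge1$ and channels $a,b$, the limits of Section 2 exist, and*
$$\delta p^{(k)}_{ab}(t)=k^2\int e^{-2tu}\;\mathbb E_V\bigl[q_k(|V_{ab}|^2)\,h(m_\rho V)\bigr]\,d\mu .\tag{5}$$

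*Proof.* Fix $W$. Let $\Delta$ denote the average for $S_0=S_W$ minus the average for Haar-distributed $S_0$. Put
$$D(Z)=\Delta|\ell(Z,S_0)|^2,\qquad \Xi(Z)=\mathbb E_V\,h(m_ZV).$$
By Lemma 1, $D(Z)=\Delta\,\mathbb E_V|\ell(m_ZV,S_0)|^2$. For Haar-distributed $S_0$ this average is independent of $Z$. For $S_0=S_W$ it is given, up to a constant, by Lemmas 2 and 3. Since $D(0)=0$,
$$D(Z)=\int h(W)\,[\Xi(Z)-\Xi(0)]\,d\mu .\tag{6}$$

Now let $S=m_{-\rho}S_0$, $Z=\zeta e_ae_b^T$ and $Z'=m_\rho Z$. By (2),
$$\log(1-\zeta\bar S_{ab})=\ell(Z,S)=\ell(Z',S_0)-\ell(\rho,S_0)+\text{a non-random term}.$$
The random part has mean zero. Also, $\ell(Z',S_0)$ is holomorphic in $\zeta$ and equals $\ell(\rho,S_0)$ at $\zeta=0$. Take squared moduli, apply $\Delta$, and average over $\arg\zeta$. Writing $\langle\cdot\rangle$ for this last average, we obtain
$$\sum_{k\ge1}\frac{|\zeta|^{2k}}{k^2}\,\Delta|S_{ab}|^{2k}=\langle D(Z')\rangle-D(\rho).$$
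By Section 3.1, $\Xi(Z')=\mathbb E_V[\mathcal P_Z(V)h(m_\rho V)]$. Expanding $\mathcal P_Z$ gives
$$\langle\Xi(Z')\rangle=\sum_{k\ge0}|\zeta|^{2k}\,\mathbb E_V\bigl[q_k(|V_{ab}|^2)h(m_\rho V)\bigr].\tag{7}$$
For $k\ge1$ the function $q_k(|V_{ab}|^2)$ has Haar mean zero. So $h$ may be replaced by $h-1$ in these terms, and (4) justifies integrating term by term in (6). Comparing coefficients shows that $\Delta|S_{ab}|^{2k}$ equals the right side of (5), with $h(W)$ in place of $e^{-2tu}$.

Finally, $h(W_L)\to e^{-2tu}$ as $L\to\infty$. By Lemma 4 and dominated convergence, $p^{(k)}_{ab}(t)$ exists and differs from its value for Haar-distributed $S_0$ by the right side of (5). That side vanishes as $t\to\infty$. ∎

### 4.2 Monotonicity

We call $f$ *strictly completely monotone* if $(-d/dt)^nf(t)>0$ for all $n\ge0$ and $t>0$.

**Theorem 2.** *Let $M\ge2$.*

*(i) For arbitrary $T_c\in(0,1]$, every $\delta p^{(k)}_{aa}$ is strictly completely monotone.*

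*(ii) So is $\delta g$, provided that one lead has a single channel, or that all but at most one of the $T_c$ are equal.*

The proof rests on the following identity.

**Lemma 5.** *Let $X\in U(M)$, $P=e_ae_a^T$ and $\Omega=X^TX^\dagger$. Put*
$$c=(1-z)\bigl[(X-zX^T)^{-1}\bigr]_{aa},\qquad d=\bigl[(1-\Omega)(1-z\Omega)^{-1}\bigr]_{aa},$$
*and define $c',d'$ in the same way with $z'$. For $|\zeta|<1$,*
$$h(m_{\zeta P}X)=h(X)\,\frac{|1+c'\zeta|^2+|z'|\,|d'\zeta|^2}{|1+c\zeta|^2-z\,|d\zeta|^2},\tag{8}$$
*and the denominator is positive.*

*Proof.* Write $X_\zeta=m_{\zeta P}X=(FX+G)(\bar GX+F)^{-1}$, where $F=(1-|\zeta|^2P)^{-1/2}$ and $G=\zeta FP$. Let $Y$ be the $M\times2$ matrix $(e_a,X^Te_a)$. Multiplying out, we find
$$(X^T\bar G+F)(X_\zeta-zX_\zeta^T)(\bar GX+F)=X-zX^T+\frac{1-z}{1-|\zeta|^2}\,Y\begin{pmatrix}\zeta&|\zeta|^2\\|\zeta|^2&\bar\zeta\end{pmatrix}Y^T .$$
From $X-zX^T=(1-z\Omega)X=X(1-z\bar\Omega)$ we obtain
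$$(1-z)\,Y^T(X-zX^T)^{-1}Y=\begin{pmatrix}c&1-\bar d\\1-zd&\bar c\end{pmatrix}.$$
By Sylvester's determinant identity, the right side of the first equation has determinant
$$\det(X-zX^T)\,\frac{|1+c\zeta|^2-z|d\zeta|^2}{1-|\zeta|^2}.$$
The left side is invertible throughout the disc, so this numerator stays positive. The same calculation holds for $z'$. In the ratio (3), all factors independent of $z$ and $z'$ cancel, and (8) follows. ∎

*Proof of Theorem 2.* (i) For diagonal $Z$, the map $m_Z$ is a product of commuting one-channel maps. Each is the fractional linear action of a matrix in $SU(1,1)$. In channel $a$ we have
$$\begin{pmatrix}1&\zeta\\\bar\zeta&1\end{pmatrix}\begin{pmatrix}1&\rho_a\\\rho_a&1\end{pmatrix}=\begin{pmatrix}1+\rho_a\zeta&0\\0&1+\rho_a\bar\zeta\end{pmatrix}\begin{pmatrix}1&\xi\\\bar\xi&1\end{pmatrix},\qquad \xi=\frac{\zeta+\rho_a}{1+\rho_a\zeta}.$$
Here $\xi$ is the $a$-th entry of the diagonal matrix $Z'=m_\rho(\zeta P)$. After normalization, the diagonal factor acts as $X\to YXY^T$ with $Y$ a diagonal unitary matrix, which leaves $h$ unchanged. Therefore
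$$\Xi(Z')=\mathbb E_V\,h(m_{\zeta P}X),\qquad X=m_\rho V .$$

Expand the reciprocal of the denominator in (8) as
$$\sum_{j\ge0}z^j\left|\frac{(d\zeta)^j}{(1+c\zeta)^{j+1}}\right|^2 .$$
This exhibits (8) as a sum of squared moduli of holomorphic functions of $\zeta$. Its angular average is therefore a power series in $|\zeta|^2$ with non-negative coefficients. The term $j=k$ shows that the $k$-th coefficient is at least $h(X)z^k|d|^{2k}$.

For $|\omega|=1$,
$${\rm Re}\,\frac{1-\omega}{1-z\omega}=\frac{(1+z)(1-{\rm Re}\,\omega)}{|1-z\omega|^2}.$$
Thus $d=0$ only if $\Omega e_a=e_a$, which has probability zero for $M\ge2$. By (7), the integrand in (5) is strictly positive when $a=b$. This proves (i).

(ii) If one lead consists of channel $a$ alone, unitarity gives $\delta g=2\delta p_{aa}$. Otherwise $M\ge4$, and after relabelling we may assume $T_2=\dots=T_M$. Unitarity and permutation symmetry give, for distinct $b,b'\ge2$,
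$$\delta p_{1b}=\delta p_{b1}=-\frac{\delta p_{11}}{M-1},\qquad \delta p_{bb'}=-\frac1{M-2}\left(\delta p_{22}-\frac{\delta p_{11}}{M-1}\right).$$
Hence
$$\delta g=\frac{2M_2}{M-2}\left[\frac{M_2-1}{M-1}\,\delta p_{11}+(M_1-1)\,\delta p_{22}\right],$$
and (i) applies. ∎

### 4.3 A Single Barrier

When only one channel is non-ideal, the average over $V$ can be carried out. Put $A(x)=(1+x)^{M-1}-(1-x)^{M-1}$.

**Lemma 6.** *Let $T_1=T$ and $T_2=\dots=T_M=1$. Then*
$$\delta p_{11}(t)=4T^2\int_0^1\!dx\int_1^\infty\!dy\;\frac{xA(x)\,\Phi_T(y)}{(1+y)^{M+1}}\,\frac{e^{-2tu}}{u},\tag{9}$$
*where*
$$\Phi_T(y)=\int_0^\infty\frac{\sigma^{M-1}\,\Psi(\eta)\,d\sigma}{(\sigma+T)^2(1+\sigma)^M},\qquad \eta=\frac{z(1-T)\,\sigma}{(\sigma+T)(1+\sigma)},\tag{10}$$
$$\Psi(\eta)=\sum_{k\ge1}c_k\eta^{k-1},\qquad c_k=k^2(k+M-1)\binom{k+M-1}{k}.$$

The proof is in Appendix C. At $T=1$ we have $\Phi_1=M/(M+1)$ and $\delta g=2M_1M_2\,\delta p_{11}/(M-1)$. For ideal leads the line shape is therefore a twofold integral with a positive integrand:
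$$\delta g(t)=\frac{8MM_1M_2}{M^2-1}\int_0^1\!dx\int_1^\infty\!dy\;\frac{xA(x)}{(1+y)^{M+1}}\,\frac{e^{-2t(y^2-x^2)}}{y^2-x^2}.\tag{11}$$

## 5 The Lorentzian Approximation

### 5.1 Ideal Leads

**Theorem 3.** *There is an absolute constant $C$ such that, for ideal leads with any $M_1,M_2\ge1$,*
$$\sup_{t\ge0}\left|\frac{\delta g(t)}{\delta g_{\rm Lor}(t)}-1\right|\le\frac C{M^2}.$$

*Proof.* Put $s=2t$ and $s_0=M^2/(4M-4)$. Substitute $x^2=1-\vartheta u$ and $y^2=1+(1-\vartheta)u$ in (11). This gives
$$\frac{\delta g(t)}{\delta g_{\rm Lor}(0)}=\int_0^\infty e^{-su}f(u)\,du,\qquad f(u)=s_0\int_0^1F\,d\vartheta,\qquad F=\frac{4A(x)}{y(1+y)^{M+1}},$$
with $F=0$ for $\vartheta u>1$. The Lorentzian corresponds to the density $s_0e^{-s_0u}$.

Since $\max(1,u)\le y^2\le1+u$ and $\frac{1+x}{1+y}=1-\frac u{(x+y)(1+y)}$, we have
$$F\le C(1+u)^{-3/2}\exp\left(-\frac{(M-1)u}{4+4u}\right).\tag{12}$$
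For $M=2$ this bounds the Laplace transform by $C/(1+s)$, which suffices.

Let $M\ge3$ and $u\le\frac12$. Use $\log\frac{1+\sqrt{1+v}}2=\frac v4-\frac{3v^2}{32}+O(v^3)$ and $s_0=\frac{M+1}4+O(M^{-1})$. They give $F=e^{-s_0u+Y}$ with
$$Y=(2\vartheta-1)\,u\left(\tfrac12-\tfrac3{32}Mu\right)+O\!\left(u/M+u^2+Mu^3\right).$$
The first term integrates to zero over $\vartheta$. From $|e^Y-1-Y|\le Y^2(1+e^Y)$ and (12) we get
$$|f(u)-s_0e^{-s_0u}|\le CM^{-1}e^{-cMu}.$$
By (12), the range $u>\frac12$ contributes at most $CMe^{-cM}e^{-s/2}$ to either Laplace transform. The two transforms thus differ by at most $C/(M(M+s))$. Dividing by $s_0/(s_0+s)$ completes the proof. ∎

Since $f(0)=s_0$, formula (11) reproduces the large-$t$ tail found in [1]. The line is never exactly Lorentzian. It has the height and the tail of (1), but $\int uf\,du=4/(M+1)$ differs from $1/s_0$.

### 5.2 Pinch-Off

By Theorem 2, in the following setting there is a unique $t_{1/2}$ with $\delta g(t_{1/2})=\frac12\delta g(0)$. The half-width in field is proportional to $\sqrt{t_{1/2}}$. The symbol $\asymp$ denotes two-sided bounds with constants depending only on $M$.

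**Theorem 4.** *Let one lead have a single channel of transmission $T$, and let the other have $M-1$ ideal channels. As $T\to0$ the following hold.*

*(i) For $M=2$, $\ \delta g(0)\asymp T^{3/2}$, $\ t_{1/2}\asymp T$, and*
$$\frac{\delta g(t)}{\delta g(0)}\asymp\sqrt{\frac Tt}\,\log\frac{et}T\qquad(T\le t\le1).$$

*(ii) For $M=3$, $\ \delta g(T^\beta)/\delta g(0)\to\beta$ for every $0<\beta<1$. In particular, $t_{1/2}=T^{1/2+o(1)}$.*

*(iii) For $M\ge4$, $\ t_{1/2}$ has a finite positive limit.*

The proof is an asymptotic analysis of (9), given in Appendix D. For $M=2$ the wings fall like $\log B/B$, in place of $1/B^2$, throughout the stated range. For $M=3$ the line is asymptotically linear in $\log B$.

## 6 Discussion

In [1] the crossover field is explained by comparing the rate of level mixing with the mean decay rate. The latter is proportional to $\sum_cT_c$, which is at least $1$ in Theorem 4. The collapse is therefore not predicted by that comparison.

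A heuristic explanation is as follows. To first order in $T$, the conductance measures the mean local density of states and does not depend on the field. The field dependence is dominated, for small $M$, by rare resonances that are almost decoupled from the open lead. A real eigenfunction has to satisfy only $M-1$ conditions to decouple, and a small imaginary part restores the coupling. For $M\ge4$ such resonances are too rare to matter.

Two questions remain open. Theorem 1 gives $\delta g$ for every barrier configuration, but we have not determined its sign for two multi-channel leads outside the class in Theorem 2(ii). Also, we have not optimized the constant in Theorem 3, so that theorem does not certify the one-percent accuracy reported in [1] at small $M$.

## 7 Conclusions

For arbitrary barriers, the moments of the scattering probabilities in the GOE → GUE crossover follow from the variance of the logarithm of the secular determinant of a closed cavity. This representation shows that the moments of $|S_{aa}|^2$ relax completely monotonically in $B^2$. The same holds for weak localization with a single-channel lead, or with at most one inequivalent channel. The Lorentzian of [1] is uniformly accurate to order $M^{-2}$ for ideal leads. It fails when a single-channel contact is pinched off opposite an ideal lead with one or two channels.

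## Appendix A

We prove Lemma 3. Let $m=\lfloor n/2\rfloor$. The self-conjugate irreducible representations $\pi$ of $U(n)$ have highest weights $(\nu_1,\dots,\nu_m,[0],-\nu_m,\dots,-\nu_1)$, where $\nu$ is a partition and the zero occurs for odd $n$. For each there is a unitary involution $J$ with $\pi(\bar X)=J\pi(X)J$.

Jantzen's twisted character formula [14] states that, for a suitable sign of $J$,
$$\chi_\nu(X):={\rm tr}\,\pi(X)J=\frac{\det[P_{\nu_i+m-i}(\lambda_j)]}{\det[P_{m-i}(\lambda_j)]},\qquad\lambda_j=2\cos\theta_j,\tag{A1}$$
where
$$P_j(2\cos\theta)=\frac{\sin(j+1)\theta}{\sin\theta}\quad(n\text{ odd}),\qquad P_j(2\cos\theta)=\frac{\cos(j+\frac12)\theta}{\cos\frac12\theta}\quad(n\text{ even}).$$
For odd $n$, this is the character of $Sp(2m)$ with highest weight $\nu$.

If $W=1$, then $S_W$ is symmetric with an invariant law, so it belongs to the COE. By Lemma 2, $\Lambda(X)-\Lambda(1)$ is unchanged when $X$ is enlarged by an identity block. We may therefore take $n=2m+1$ and let $m\to\infty$.

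Write $U^\dagger=YY^T$ with $Y$ Haar-distributed. By Schur's lemma, $\mathbb E\,\pi(U^\dagger)=\mathbb E\,\pi(Y)\pi(\bar Y)^{-1}$ vanishes unless $\pi$ is self-conjugate. In that case it equals $J\,{\rm tr}J/\dim\pi$, so
$$\mathbb E\,{\rm tr}\,\pi(XU^\dagger)=\chi_\nu(1)\chi_\nu(X)/\dim\pi .$$

We have $\Lambda(X)=\sum_kk^{-2}\,\mathbb E|{\rm tr}(XU^\dagger)^k|^2$. To expand a term in characters, multiply it by the Weyl denominator with exponents $-m,\dots,m$. Apart from a constant, this raises one exponent $j$ by $k$ and lowers another exponent $j'$ by $k$. The result is a non-trivial self-conjugate character only if $j'=-j\ne0$ and $p=j+k>m$.

Put $q=|j|$. The partition is then the hook $\nu=(p-m,1^{m-q})$. It occurs with sign $+$ for $k=p-q$ and with sign $-$ for $k=p+q$. Its total coefficient is
$$\frac1{(p-q)^2}-\frac1{(p+q)^2}=\frac{4pq}{(p^2-q^2)^2}.$$
Weyl's dimension formulas give $\chi_\nu(1)^2/\dim\pi=q/p$. With $\phi_{pq}=\chi_\nu(X)/\chi_\nu(1)$, we obtain
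$$\Lambda(X)-\Lambda(1)=\sum_{q=1}^m\sum_{p>m}\frac{4q^2}{(p^2-q^2)^2}\,(\phi_{pq}-1).\tag{A2}$$

We now use a special case of [15, Theorem 1.4]. Suppose the row and column lengths of a hook, divided by $m$, tend to $\alpha$ and $\beta$. At a fixed finite set of non-zero angles, its normalized symplectic character tends to
$$\prod_j\frac{1-\beta(2-\beta)\kappa_j}{1+\alpha(2+\alpha)\kappa_j}.$$
If $p/m\to y$ and $q/m\to x$, then $\alpha=y-1$ and $\beta=1-x$. Hence $\phi_{pq}\to h(X)$.

It remains to dominate the Riemann sum (A2). The number $\phi_{pq}$ is the mean of $\cos(w\cdot\theta)$ over the weights $w$ of the representation of $Sp(2m)$. The Casimir eigenvalue gives the mean of $(w\cdot\theta)^2$ as $|\theta|^2(p^2-q^2)/(2m^2+m)$. Therefore
$$0\le1-\phi_{pq}\le C\min\bigl(1,(p^2-q^2)/m^2\bigr).$$
On the cell $q-1<mx\le q$, $p-1<my\le p$ we have $u\le2(p^2-q^2)/m^2$. So $m^2$ times the summand is bounded there by $C\min(u^{-1},u^{-2})$, which is integrable. Dominated convergence proves Lemma 3. ∎

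## Appendix B

We prove Lemma 4. Write $H=H^S+i\mathcal A$. Besides the Gaussian choice $\mathcal A_\infty=\sqrt{t/N}\,H^A$, consider
$$\mathcal A_L=\alpha\sum_{l=1}^L(v_lw_l^T-w_lv_l^T),\qquad\alpha^2=\frac t{2L},$$
where the $v_l,w_l$ are independent real Gaussian vectors of covariance $N^{-1}1$. Constants below are independent of $N$ and $L$. The Hilbert–Schmidt norm is denoted by $\|\cdot\|_2$.

**Finite rank.** We use the equivalence of the GOE and the COE [16]: if $K$ is a corner of fixed size of $-(H^S)^{-1}$, then $(1-iK)(1+iK)^{-1}$ converges in law to the COE as $N\to\infty$.

The Gram matrix of $e_1,\dots,e_M,v_1,w_1,\dots,v_L,w_L$ tends to the identity. By orthogonal invariance, the same convergence holds for the matrix $K$ of $-(H^S)^{-1}$ between these vectors. Let $B$ be the direct sum of $L$ copies of $\alpha\left(\begin{smallmatrix}0&i\\-i&0\end{smallmatrix}\right)$. The $M\times M$ corner of $-H^{-1}$ is
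$$K_{11}+K_{12}B(1-K_{22}B)^{-1}K_{21}.$$
Under the Cayley transform this becomes the formula for $S_W$, with $W=W_L=(B-i)(B+i)^{-1}$. The matrix $W_L$ is real orthogonal, with eigenvalues $-e^{\pm2i\arctan\alpha}$. This gives the stated $\kappa_j$. So for $\mathcal A=\mathcal A_L$ the scattering matrix converges in law to $m_{-\rho}S_{W_L}$.

**A moment bound.** For $0<\epsilon\le2$ let $G=(i\epsilon/N-H+i\Gamma)^{-1}$ and $\tau=\tau_\epsilon=N^{-1}{\rm tr}\,G$. The identity
$$-{\rm Im}\,G=G^\dagger(\epsilon/N+\Gamma)G=G(\epsilon/N+\Gamma)G^\dagger\tag{B1}$$
gives $\|G\|\le N/\epsilon$ and $\|G\|_2^2\le N^2|\tau|/\epsilon$.

Fix $\mathcal A$ and an integer $j\ge0$. Multiply
$$N^{-1}{\rm tr}\,H^SG=-1+i\epsilon\tau/N-iN^{-1}{\rm tr}(\mathcal A-\Gamma)G$$
by $\varphi=\bar\tau^2|\tau|^{2j}$ and integrate by parts in $H^S$. The left side gives $\mathbb E\,\varphi\,(\tau^2+N^{-2}{\rm tr}\,GG^T)$, plus a term in which $\varphi$ is differentiated. That term is at most
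$$CN^{-3}\,\mathbb E\,|\tau|^{2j+1}\|G\|\,\|G\|_2^2\le C\epsilon^{-2}\,\mathbb E|\tau|^{2j+2}.$$
It follows that
$$\mathbb E|\tau|^{2j+4}\le C\epsilon^{-2}(1+\|\mathcal A\|_2)\,(1+\mathbb E|\tau|^{2j+3}).$$
By Hölder's inequality, the $L^{2j+4}$ norm of $\tau$ is at most $C\epsilon^{-2}(1+\|\mathcal A\|_2)$.

Every $\mathcal A$ used in this appendix is a Gaussian polynomial of degree at most two with $\mathbb E\|\mathcal A\|_2^2\le t$. By hypercontractivity, all moments of $\|\mathcal A\|_2$ are bounded. Hence so are all moments of $\tau_\epsilon$ at fixed $\epsilon$.

**Smoothing.** Let $S_\epsilon$ be the scattering matrix at energy $i\epsilon/N$. It is a contraction. The resolvent identity and (B1) give
$$\|S-S_\epsilon\|\le\epsilon\,(|{\rm Im}\,\tau_0|+|{\rm Im}\,\tau_\epsilon|).$$
The variable $\sigma={\rm tr}\,H^S$ is Gaussian of variance $2$ and independent of the traceless part of $H^S$. As a function of $\sigma$, $|{\rm Im}\,\tau_\epsilon|$ is a sum of Lorentzians. Its convolution with the standard Cauchy density is at most $|{\rm Im}\,\tau_{\epsilon+1}|$.

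The density of $\sigma$ is bounded by a constant times its own convolution with the Cauchy density. Hence $\mathbb E|{\rm Im}\,\tau_\epsilon|\le C\,\mathbb E|\tau_{\epsilon+1}|\le C$ for $0\le\epsilon\le1$, and
$$\mathbb E\|S-S_\epsilon\|\le C\epsilon.\tag{B2}$$

**Replacement.** We apply Lindeberg's method [17] to $f=|(S_\epsilon)_{ab}|^{2k}$. Pass from $\mathcal A_L$ to $\mathcal A_{2L}$ in $L$ steps. Each step replaces one term of strength $\alpha$ by two independent terms of strength $\alpha/\sqrt2$. The old and new perturbations have the same mean and covariance.

At a given step, let $G$ be the resolvent with these terms omitted. Let $Q$ be the largest of the numbers $|v^TGw|$, where $v,w$ range over $e_1,\dots,e_M$ and the Gaussian vectors of the omitted terms. All moments of $Q$ are bounded at fixed $\epsilon$, for three reasons:

- Between two channel vectors, $G$ is bounded because $\|S_\epsilon\|\le1$.
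- Between $e_c$ and a Gaussian vector, the conditional variance is at most $|G_{cc}|/\epsilon$, by (B1).
- Between two Gaussian vectors, the conditional moments are controlled by $|\tau|+\|G\|_2/N$.

If $\alpha Q$ is below a small constant, the resolvent series converges. Then $f$ differs from its second-order Taylor polynomial in the perturbation by at most $C\alpha^3(1+Q)^C$. Otherwise $1\le C(\alpha Q)^3$, and the same bound holds because $0\le f\le1$.

The Taylor polynomials before and after the step have the same mean. So the $L$ steps change $\mathbb Ef$ by at most $C_\epsilon L\alpha^3\le C'_\epsilon L^{-1/2}$. At fixed $N$, $\mathcal A_{2^jL}$ converges in law to $\mathcal A_\infty$ by the central limit theorem. Summing over $j$ and using (B2), the values of $\mathbb E|S_{ab}|^{2k}$ for $\mathcal A_L$ and $\mathcal A_\infty$ differ by at most $C\epsilon+C''_\epsilon L^{-1/2}$. Let $N\to\infty$, then $L\to\infty$, then $\epsilon\to0$. ∎

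## Appendix C

We prove Lemma 6, using (A1) with $n=M$. The $\chi_\nu$ are orthonormal for Haar measure by Schur orthogonality, and they span the symmetric polynomials in the $\lambda_j$. The conditions $\mathbb E_V\chi_\nu=\delta_{\nu,0}$ therefore determine the law of the $\lambda_j$. It is
$$\frac1{m!}\det[P_{m-i}(\lambda_j)]^2\prod_jd\varpi(\lambda_j),$$
where $d\varpi=\frac2\pi\sin^2\theta\,d\theta$ for odd $M$ and $d\varpi=\frac1\pi(1+\cos\theta)\,d\theta$ for even $M$, on $0<\theta<\pi$. The monic polynomials $P_j$ are orthonormal for $\varpi$.

With $\omega=z+1/z$ and $\omega'=z'+1/z'$,
$$h=\left(\frac{z'}z\right)^m\left(\frac{1-z}{1-z'}\right)^{2m}\prod_j\frac{\omega'-\lambda_j}{\omega-\lambda_j}.$$
By Andréief's identity, the average of $\chi_{(k)}$ times the last product is
$$\det\left[\int P_{n_i}f_j\,\frac{\omega'-\lambda}{\omega-\lambda}\,d\varpi\right],\qquad (n_i)=(0,\dots,m-2,\,m-1+k),$$
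for any monic polynomials $f_j$ of degrees $j=0,\dots,m-1$.

Choose $f_0=1$ and $f_j=(\lambda-\omega)P_{j-1}$. In the last row only the entry $j=0$ survives. Its cofactor is the characteristic polynomial of a truncated Jacobi matrix, namely $P_{m-1}(\omega')$. The determinant is thus
$$(\omega'-\omega)\,P_{m-1}(\omega')\int\frac{P_{m-1+k}\,d\varpi}{\omega-\lambda}.$$
The integral equals $z^{m+k}$ for odd $M$ and $z^{m+k}/(1-z)$ for even $M$. In both cases,
$$h_k:=\mathbb E_V[\chi_{(k)}h]=\frac{u\,A(x)}{x\,(1+y)^{M+1}}\;z^{k-1}.\tag{C1}$$

For $Z=\xi e_1e_1^T$, the density $\mathcal P_Z$ depends only on $V_{11}$. It is the Poisson–Szegő kernel of the ball in $\mathbb C^M$. The average of $\chi_\nu(YV)$ over the stabilizer $Y\in U(M-1)$ of $e_1$ vanishes unless the representation has a fixed vector, that is, unless $\nu=(k)$.

That representation consists of the harmonic polynomials of bidegree $(k,k)$. There $Jf(v)=f(\bar v)$; comparing leading terms confirms that this is the sign in (A1). The involution $J$ fixes the zonal vector. The average is therefore the zonal harmonic, normalized to $1$ at $V_{11}=1$. By Folland's formula [18], its Poisson–Szegő integral is
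$$F_k(R)=R^k\,\frac{{}_2F_1(k,k;2k+M;R)}{{}_2F_1(k,k;2k+M;1)},\qquad R=|\xi|^2 .$$
Hence $\Xi(\xi e_1e_1^T)=\Xi(0)+\sum_{k\ge1}h_kF_k(|\xi|^2)$.

By (7), the average in (5) for $k=1$ and $a=b=1$ is $\partial_\zeta\partial_{\bar\zeta}\Xi$ at $\zeta=0$, where $\xi=(\zeta+\rho_1)/(1+\rho_1\zeta)$. It equals $T^2\sum_kh_k(RF_k')'$ at $R=1-T$. Termwise differentiation and Euler's integral, with integration variable $1/(1+\sigma)$, give
$$(RF_k')'=k^2R^{k-1}\frac{{}_2F_1(k+1,k+1;2k+M;R)}{{}_2F_1(k,k;2k+M;1)}=c_kR^{k-1}\int_0^\infty\frac{\sigma^{k+M-2}\,d\sigma}{(\sigma+T)^{k+1}(1+\sigma)^{k+M-1}}.$$
Summing with (C1) yields (9) and (10). ∎

## Appendix D

We prove Theorem 4. Here $\delta g=2\delta p_{11}$, and we take $T\le\frac12$.

The $c_k$ are the positive values of a polynomial of degree $M+2$. So $(1-\eta)^{M+3}\Psi(\eta)$ extends to a positive continuous function on $[0,1]$. Also
$$1-\eta\asymp\frac1y+\frac\sigma{1+\sigma}+\frac T{\sigma+T}.$$
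In (10), the ranges $\sigma<T$ and $\sigma>2$ contribute $O(1)$. The remaining range contributes an amount comparable to
$$\int_T^2\sigma^{M-3}\left(\frac1y+\sigma+\frac T\sigma\right)^{-M-3}d\sigma .$$
If $Ty^2\le1$, split this integral at $\sigma=Ty$ and $\sigma=1/y$. Otherwise split it at $\sigma=\sqrt T$. The result is
$$\Phi_T(y)\asymp\begin{cases}y^5\log\bigl(e/(Ty^2)\bigr),&Ty^2\le1,\ M=2,\\ y^5,&Ty^2\le1,\ M\ge3,\\ T^{-5/2},&Ty^2\ge1.\end{cases}\tag{D1}$$

The integral $\int_0^1xA(x)u^{-1}dx$ has an integrable logarithmic singularity at $y=1$. At infinity it is asymptotic to a constant times $y^{-2}$. For $0\le t\le1$ it follows that
$$\delta g(t)\asymp T^2\int_1^\infty y^{-M-3}\,\Phi_T(y)\,e^{-2ty^2}\,dy .$$

(i) For $M=2$, the substitution $y=r/\sqrt T$ gives
$$\delta g(t)\asymp T^{3/2}\left[\int_{\sqrt T}^1\log\frac e{r^2}\;e^{-2r^2t/T}dr+\int_1^\infty r^{-5}e^{-2r^2t/T}dr\right].$$
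At $t=0$ the bracket is of order one. For $T\le t\le1$ put $r_0=\sqrt{T/t}$. The bracket is then comparable to $r_0\log(e/r_0^2)$: the upper bound follows by rescaling $r$, and the lower bound from the interval $[r_0,2r_0]$. This proves the estimate for the wings, and hence $t_{1/2}\le CT$ for small $T$.

Since $u\le y^2$, (D1) also gives $|\delta g'(t)|\le CT^{1/2}$ for all $t$. Hence $t_{1/2}\ge cT$.

(ii) Let $M=3$ and put $\sigma=\sigma'/y$ in (10). As $y\to\infty$ with $Ty^2\to0$, we have $y(1-\eta)\to2+\sigma'$. On $\sigma\le1$, the rescaled integrand of $y^{-5}\Phi_T$ is bounded by $C(1+\sigma')^{-6}$. Thus $y^{-5}\Phi_T(y)$ tends to a positive constant.

At $t=0$, the $y$-integrand of (9) is therefore asymptotic to ${\rm const}\cdot T^2/y$ for $1\ll y\ll T^{-1/2}$. By (D1), bounded $y$ and the range $y\ge cT^{-1/2}$ contribute $O(T^2)$. For $t>0$ the exponential cuts the integral off at $y\approx t^{-1/2}$. Consequently, as $T,t\to0$,
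$$\delta g(t)=(c_0+o(1))\,T^2\log\frac1{\max(t,T)}$$
with a constant $c_0>0$. This proves (ii).

(iii) Let $M\ge4$. As $T\to0$, (10) converges to a positive limit for each $y$, and $\Phi_T\le Cy^5$ by (D1). Since $y^{2-M}$ is integrable at infinity, $T^{-2}\delta g(t)$ converges for every $t\ge0$. The limit is continuous and decreases strictly to zero. So $t_{1/2}$ converges to its half-width. ∎

## References

[1] Z. Pluhař, H. A. Weidenmüller, J. A. Zuk and C. H. Lewenkopf, arXiv:cond-mat/9412061; published, with F. J. Wegner, in Ann. Phys. 243 (1995) 1.

[2] U. Gerland and H. A. Weidenmüller, Europhys. Lett. 35 (1996) 701.

[3] B. Dietz et al., Phys. Rev. Lett. 103 (2009) 064101; Phys. Rev. E 81 (2010) 036205.

[4] T. Guhr, A. Müller-Groeling and H. A. Weidenmüller, Phys. Rep. 299 (1998) 189.

[5] D. V. Savin, H.-J. Sommers and Y. V. Fyodorov, JETP Lett. 82 (2005) 544.

[6] N. Gluth, A. Aldabag and T. Guhr, arXiv:2609.37724.

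[7] S. Heusler, S. Müller, P. Braun and F. Haake, Phys. Rev. Lett. 96 (2006) 066804.

[8] K. Frahm and J.-L. Pichard, arXiv:cond-mat/9504098; S. Kumar and A. Pandey, arXiv:1105.4353.

[9] J. T. Edwards and D. J. Thouless, J. Phys. C 5 (1972) 807.

[10] P. W. Brouwer and C. W. J. Beenakker, J. Math. Phys. 37 (1996) 4904.

[11] A. Pandey and M. L. Mehta, Commun. Math. Phys. 87 (1983) 449.

[12] A. Altland, S. Iida and K. B. Efetov, J. Phys. A 26 (1993) 3545.

[13] L. K. Hua, *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains* (AMS, 1963).

[14] J. C. Jantzen, Bonner Math. Schriften 67 (1973); see also R. Wendt, J. Funct. Anal. 180 (2001) 31.

[15] A. Okounkov and G. Olshanski, *Limits of BC-type orthogonal polynomials as the number of variables goes to infinity*, Contemp. Math. 417 (2006) 281; arXiv:math/0606085.

[16] P. W. Brouwer, Phys. Rev. B 51 (1995) 16878; see also C. H. Lewenkopf and H. A. Weidenmüller, Ann. Phys. 212 (1991) 53.

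[17] S. Chatterjee, Ann. Probab. 34 (2006) 2061.

[18] G. B. Folland, Proc. Amer. Math. Soc. 47 (1975) 401.
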